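# On the complexity of learning GRLVQ networks with a relative margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that prototype-based classifiers with an unknown diagonal metric can be learned in quasi-polynomial time, provided all data have a constant relative margin. This margin is the quantity in the cost function of generalized relevance learning vector quantization (GRLVQ). For $p$ prototypes and relative margin $\gamma$, the labels agree with the sign of a polynomial of degree $O((\gamma^{-1}\log p)^{10})$ in the binary digits of the input. The degree does not depend on the dimension $n$, the relevances, or the size and precision of the data. The learner returns such a polynomial rather than a network. At constant margin, polynomial time suffices for the Euclidean metric. Statistical query algorithms need cost $n^{\Omega(\log p)}$ for diagonal metrics and $n^{\Omega(p)}$ for full matrices, even of rank one, if $n\ge p^2$.

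**Keywords:** LVQ, relevance LVQ, adaptive metric, relative margin, computational complexity, polynomial threshold functions

## 1. Introduction

Learning vector quantization (LVQ) represents each class by a few prototypes and gives a new point the label of the closest one [21]. Its generalization error can be bounded by means of a margin, without reference to the input dimension [8].

The success of LVQ depends on the metric, which is therefore often learned as well. GRLVQ [16] attaches a relevance to every input dimension and trains relevances and prototypes on the cost function of Sato and Yamada [26]. Hammer, Strickert and Villmann [15] proved that dimension-free margin bounds survive this extension. They concluded that a diagonal metric is a safe choice and left full matrices open. Bounds of the same kind were later obtained for full and local matrices [27], so this theory does not tell the three models apart.

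All these bounds apply once a network with a large margin has been found. They do not say whether a good classifier can be found in reasonable time, and the cost function is not convex. This leads to the computational side of the question in [15]: what does it cost to learn the metric, and is a diagonal metric safer than a full one?

Several related results are known. Intersections of halfspaces can be learned efficiently if their margin is a constant fraction of the radius of the data [1, 12, 20]. GRLVQ does not aim at such a margin. Its cost function compares two distances *at each point*, so receptive fields of vastly different sizes may coexist, and the radius of the data is unrestricted. Rational approximation [4, 19] can cope with different scales, but the resulting running time has an exponent at least linear in the number of prototypes. Nearest neighbor partitions for a fixed metric can be learned online when the index of the winner is revealed [13], whereas in LVQ only its class is revealed. Without a margin, prototype classifiers are related to threshold circuits [9, 14]. We know of no earlier algorithm for an unknown diagonal metric and a relative margin whose running time is subexponential in the number of prototypes.

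The aim of this paper is to give such an algorithm and to place it between the Euclidean and the full matrix case. We assume that some network with $p$ prototypes classifies all data with relative margin $\gamma$, that the inputs are $n$ integers of $b$ bits, and that the learner may return any classifier. For constant $\gamma$ and constant accuracy we obtain:

| metric | time sufficient for learning | statistical query lower bound ($n\ge p^2$) |
|---|---|---|
| Euclidean | $\mathrm{poly}(n,b,p)$ | |
| unknown diagonal | $(nb)^{O(\log^{10}p)}$ | $n^{\Omega(\log p)}$ |
| unknown full matrix | $(nb)^{O(p\log p)}$ | $n^{\Omega(p)}$ |

The main result is the upper bound for diagonal metrics. It rests on a structural fact: however the scales of a GRLVQ network are nested, its decisions on points with constant relative margin are given by a polynomial of polylogarithmic degree in the input bits. The lower bounds and the upper bound for full matrices adapt standard arguments.

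Section 2 introduces the networks and the learning model. Section 3 derives the bound for diagonal metrics. Section 4 treats the other metrics and the lower bounds, and Section 5 discusses consequences and limits.

## 2. Learning vector quantization with a relative margin

A network consists of prototypes $w^1,\dots,w^p\in\mathbb R^n$, labels $c_1,\dots,c_p\in\{-1,1\}$, both of which occur, and a positive semidefinite matrix $\Lambda$. We write
$$\langle u,v\rangle=u^t\Lambda v,\qquad \|v\|^2=\langle v,v\rangle,\qquad d_r(x)=\|x-w^r\|^2 .$$
The metric is *Euclidean* if $\Lambda=I$, *diagonal* if $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, and *full* otherwise. Logarithms have base 2, $\ell=\lceil\log p\rceil$, and all implied constants are absolute.

For a labeled point $(x,y)$, let $d^+$ be the smallest $d_r(x)$ with $c_r=y$, and $d^-$ the smallest with $c_r\ne y$. The GRLVQ cost of the point is an increasing function of $(d^+-d^-)/(d^++d^-)$. Accordingly, $(x,y)$ has *relative margin* $\gamma\in(0,1]$ if
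$$d^->0\quad\text{and}\quad d^--d^+\ge\gamma\,(d^-+d^+). \tag{1}$$
This condition does not change if $\Lambda$ is multiplied by a positive number. In the setting of [15], where inputs and prototypes have Euclidean length at most $B$ and $\sum_i\lambda_i=1$, a margin $d^--d^+\ge\rho$ implies (1) with $\gamma=\rho/(8B^2)$. We assume no such bound $B$. Problems with more classes reduce to two, since merging all classes but one preserves (1).

The *field* $\Omega_r$ is the set of all $x$ for which $w^r$ is a closest prototype and $(x,c_r)$ satisfies (1). Its *scale* is
$$\Delta_r=\min\{\|w^r-w^s\| : c_s\ne c_r\}.$$

**Lemma 1.** *Let $x\in\Omega_r$ and $c_s\ne c_r$. Then $\Delta_r>0$ and*
$$d_s(x)\ge(1+\gamma)^2d_r(x),\qquad d_s(x)-d_r(x)\ge\frac\gamma2\|w^r-w^s\|^2,\qquad \|x-w^r\|\le\frac{\Delta_r}\gamma .$$

*Proof.* By (1), $(1-\gamma)d_s\ge(1+\gamma)d_r$. Multiplying by $1+\gamma$ gives the first inequality. Rearranging gives $d_s-d_r\ge\gamma(d_s+d_r)$, and the second follows from $d_s+d_r\ge\|w^r-w^s\|^2/2$. If $s$ attains $\Delta_r$, then
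$$(1+\gamma)\|x-w^r\|\le\|x-w^s\|\le\|x-w^r\|+\Delta_r ,$$
which gives the third. If $\Delta_r=0$, this would force $d_s(x)=0$, contrary to (1). ∎

For the learning problem, inputs lie in $X=\{0,\dots,2^b-1\}^n$ with $nb\ge2$. Examples are drawn independently from an arbitrary distribution $P$ on $X\times\{-1,1\}$. We assume that some network with at most $p$ prototypes satisfies (1) almost surely. Its prototypes and its matrix are arbitrary real parameters. The learner knows $p$, $\gamma$ and the type of the metric. It must return, with probability $1-\delta$, a classifier with error at most $\epsilon$.

## 3. Complexity bounds for diagonal metrics

In this section the metric is diagonal. We construct a polynomial of low degree whose sign is $c_s$ on every field $\Omega_s$.

The variables of the polynomial are the *digits* $\lfloor2^{-j}x_i\rfloor \bmod 2$, for $j\in\mathbb Z$ and $1\le i\le n$. They are defined for all $x\in\mathbb R^n$. The digits of $x_i$ at positions $j,\dots,j+h-1$ determine $\lfloor2^{-j}x_i\rfloor\bmod 2^h$.

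A function on $\mathbb R^n$ has *type $(k,M)$* if it is a finite convex combination of functions which each depend on at most $k$ digits and are bounded by $M$ in absolute value. Such a function is bounded by $M$, and it is a polynomial of degree at most $k$ in the digits. Given functions of types $(k,M)$ and $(k',M')$, their sum has type $(\max(k,k'),M+M')$ and their product has type $(k+k',MM')$.

The plan is as follows. For each prototype $w^r$ we build a local classifier that is correct on nearby fields of comparable scale. It may be wrong on fields that are much smaller, on fields that are far away, and on fields that are larger. The first two kinds are suppressed by filters. The third kind is outweighed by giving the local classifiers weights $\Delta_r^\alpha$.

There is a danger of circularity here. The filters must vanish to an order larger than $\alpha$, while $\alpha$ must exceed the logarithm of their supremum. The central step, Lemma 5, therefore provides filters whose supremum does not depend on their order of vanishing.

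We begin with bounded substitutes for linear forms.

**Lemma 2.** *For $z,a\in\mathbb R^n$ and $K\ge1$ there is a function $g$ of type $(O(\log 2K),K\|a\|)$ such that*
$$|g(x)-\langle x-z,a\rangle|\le\|a\|\,\frac{1+2\|x-z\|^2}{K}\qquad\text{for all }x .$$

*Proof.* If $\|a\|=0$, take $g=0$. Otherwise assume $\|a\|=1$. Draw $i$ with probability $\lambda_ia_i^2$ and put $u_i=(x_i-z_i)/a_i$. Then $\mathbb E u_i=\langle x-z,a\rangle$ and $\mathbb Eu_i^2\le\|x-z\|^2$.

Choose $j$ with $|a_i|/(2K)<2^j\le|a_i|/K$. The range of $x_i$ on which $|u_i|\le K$ meets at most $4K^2+2$ consecutive dyadic intervals of length $2^j$. These are distinguished by $O(\log2K)$ digits. Hence there is a function $\chi_i$ of these digits with $|\chi_i|\le K$ everywhere and $|\chi_i-u_i|\le1/K$ whenever $|u_i|\le K$. If $|u_i|>K$, then $|\chi_i-u_i|\le2|u_i|\le2u_i^2/K$. Take $g=\mathbb E\chi_i$. ∎

For $R\ge2/\gamma$ and $\Delta_r>0$, define the neighborhood
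$$\mathcal N_r=\Big\{s:\ \frac{\Delta_r}{2R}\le\Delta_s\le2\Delta_r,\quad\|w^s-w^r\|\le R\Delta_r\Big\}.$$
It contains $r$.

**Lemma 3.** *There is a function $F_r$ of type $(k_1,2^{k_1})$, with $k_1=O(\ell\gamma^{-1}R^4\log R)$, such that $c_sF_r(x)\ge1$ for all $s\in\mathcal N_r$ and $x\in\Omega_s$.*

*Proof.* Rescale $\Lambda$ so that $\Delta_r=1$. For $j\in\mathcal N_r$ put
$$\psi_j(x)=7R^2+d_r(x)-d_j(x)=7R^2+2\langle x-w^r,w^j-w^r\rangle-\|w^j-w^r\|^2 .$$
Let $s\in\mathcal N_r$ and $x\in\Omega_s$. By Lemma 1, $\|x-w^r\|\le R+2/\gamma\le2R$, so $\psi_j(x)\in[2R^2,11R^2]$. If $c_j\ne c_s$, Lemma 1 also gives
$$\psi_s(x)-\psi_j(x)\ge\gamma\Delta_s^2/2\ge4\eta,\qquad\text{where }\eta=\gamma/(32R^2).$$

Replace the linear form in $\psi_j$ by the function of Lemma 2 with $K=300R^6$. The result $\tilde\psi_j$ has type $(O(\log R),O(R^7))$, and it differs from $\psi_j$ at $x$ by at most $18R^3/K\le\eta$. Therefore $\tilde\psi_j(x)\in[R^2,12R^2]$, and
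$$\tilde\psi_s(x)/\tilde\psi_j(x)\ge1+\gamma/(192R^4)\qquad\text{if }c_j\ne c_s .$$
Put $t=(\ell+1)\lceil192R^4/\gamma\rceil$ and $F_r=\sum_{j\in\mathcal N_r}c_j\tilde\psi_j^{\,t}$. At $x$, the term with index $s$ exceeds each term of the other class by a factor of at least $2^{\ell+1}\ge2p$. Hence $c_sF_r(x)\ge R^{2t}/2\ge1$. The type follows from the rules for sums and products. ∎

The filters are built from random tests, each of which reads a few digits of one coordinate. The tests resemble locality-sensitive hash functions [17]. We keep their discontinuities away from the prototypes, so that the error probability in (c) below is proportional to the distance at all scales.

**Lemma 4.** *Let $V$ be a set of at most $p$ points, let $v\in V$ and $\|z-v\|>0$, and let $K\ge1$ and $U=16K^2$. There is a random function $h:\mathbb R^n\to\{0,1\}$, with finitely many outcomes which each depend on $O(\log 2pK)$ digits, such that:*

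*(a) $h(v)=0$;*

*(b) $\Pr(h(x)=1)\ge1/(16U)$ whenever $\|x-z\|\le\|x-v\|$ and $\|x-z\|\le K\|z-v\|$;*

*(c) $\Pr(h(x)\ne h(v'))\le4\|x-v'\|/(U\|z-v\|)$ for all $x\in\mathbb R^n$ and $v'\in V$.*

*Proof.* Put $a=z-v$ and draw $i$ with probability $\lambda_ia_i^2/\|a\|^2$. Let $H$ and $G$ be the powers of two with
$$U|a_i|\le H<2U|a_i|,\qquad 48pU\le G<96pU .$$
For each of the $G$ shifts $\theta\in\{0,H/G,\dots,(G-1)H/G\}$ consider the square wave
$$\sigma_\theta(t)=\lfloor(t+\theta)/H\rfloor\bmod2 .$$
It depends only on $\lfloor tG/H\rfloor\bmod 2G$, hence on $1+\log G$ digits. Every point of the lattice $(H/G)\mathbb Z$ is a jump of exactly one of these waves, and there are no other jumps.

Discard a shift if one of its jumps has distance less than $H/G$ from $v'_i$ for some $v'\in V$. At most $2p\le G/2$ shifts are discarded. Draw $\theta$ uniformly from the others, and let $h(x)=1$ if and only if $\sigma_\theta(x_i)\ne\sigma_\theta(v_i)$. Then (a) holds.

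For (c), fix $i$ and put $\beta=|x_i-v_i'|$. If $\beta<H/G$, no remaining wave jumps between $x_i$ and $v_i'$. Otherwise at most $2\beta G/H$ lattice points lie between them. In both cases the conditional probability of $h(x)\ne h(v')$ is at most $4\beta/H\le4\beta/(U|a_i|)$. By the Cauchy–Schwarz inequality, the mean of $|x_i-v_i'|/|a_i|$ is at most $\|x-v'\|/\|a\|$.

For (b), put $u_i=(x_i-v_i)/a_i$. The two assumptions give
$$\mathbb Eu_i=\frac{\langle x-v,a\rangle}{\|a\|^2}\ge\frac12,\qquad \mathbb Eu_i^2\le(K+1)^2\le\frac U4 .$$
Hence $\mathbb E[|u_i|\,1_{|u_i|>U}]\le1/4$, and so $\mathbb E[|u_i|\,1_{|u_i|\le U}]\ge1/4$.

If $|u_i|\le U$, the half-open interval between $x_i$ and $v_i$ has length $\beta\le H$. It contains at least $\beta G/H-1$ lattice points, and at most one jump of each wave. The conditional probability of $h(x)=1$ is therefore at least
$$\frac{\beta G/H-1-2p}{G}\ge\frac{|u_i|}{2U}-\frac1{16U}.$$
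Averaging over $i$ gives at least $1/(8U)-1/(16U)$. ∎

The next lemma combines these tests with two known devices: the choice of a threshold at which a count at most doubles [2], and isolation by random subsets [3, 29].

**Lemma 5.** *Let $z\in\mathbb R^n$ and $D>0$, and let $V$ be a set of at most $p$ points with $\|v-z\|\ge D$ for all $v\in V$. Let $K$ and $\omega$ be positive integers, and put $M_0=2p(p+1)^{128\ell^2}$. There is a function $W\ge0$ of type $(O(\ell^3K^2\omega\log2pK),\,M_0)$ such that:*

*(i) $W(x)\ge1$ whenever $\|x-z\|\le KD$ and $\|x-z\|\le\|x-v\|$ for all $v\in V$;*

*(ii) $W(x)\le M_0\,(3000\,\ell\,\|x-v\|/D)^\omega$ for all $x\in\mathbb R^n$ and $v\in V$.*

*Proof.* If $V$ is empty, take $W=1$. Otherwise put $U=16K^2$ and $T=256U\ell\omega$. For every $v\in V$ draw $T$ independent tests from Lemma 4, and let $N_v(x)$ be the number of them which equal 1 at $x$. Fix the outcome for the moment.

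For $0\le j<2\ell$ and $S\subseteq V$ define
$$\varphi_{j,S}(x)=1-\#\{v\in S:N_v(x)\le(2j+1)\omega\}.$$
This function has type $(O(T\log2pK),p+1)$. We say that $(j,S)$ *isolates* $v'\in V$ if exactly one $v\in S$ satisfies $N_v(v')\le(2j+2)\omega$, and this $v$ even satisfies $N_v(v')\le2j\omega$. In that case,
$$\varphi_{j,S}(x)=0\quad\text{whenever } |N_v(x)-N_v(v')|<\omega\text{ for all }v\in V. \tag{2}$$

We claim that there is a list of $I=64\ell^2$ pairs such that every $v'\in V$ is isolated by one of them. Fix $v'$ and put $\nu_j=\#\{v\in V:N_v(v')\le2j\omega\}$. By Lemma 4(a),
$$1\le\nu_0\le\nu_1\le\dots\le\nu_{2\ell}\le2^\ell .$$
So $\nu_{j+1}\le2\nu_j$ holds for at least half of the indices $0\le j<2\ell$.

Choose $j$ uniformly, choose $\pi$ uniformly from $\{2^{-1},\dots,2^{-\ell-1}\}$, and include each point of $V$ in $S$ independently with probability $\pi$. With probability at least $1/(2(\ell+1))$ we have both $\nu_{j+1}\le2\nu_j$ and $1/(4\nu_{j+1})<\pi\le1/(2\nu_{j+1})$. Given this, $v'$ is isolated with probability
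$$\nu_j\,\pi\,(1-\pi)^{\nu_{j+1}-1}\ge1/16 .$$
A random pair thus isolates $v'$ with probability at least $1/(64\ell)$. For $I$ independent pairs, the probability that some point of $V$ is never isolated is at most $pe^{-\ell}<1$. This proves the claim.

For every outcome of the tests fix such a list, and let $W_0$ be the product of the $I$ functions $\varphi_{j,S}^2$. Put $W=2\,\mathbb EW_0$, where the expectation is over the tests. Then $W\ge0$, and $W$ has the stated type.

Let $x$ be as in (i). By Lemma 4(b), each $N_v(x)$ is binomial with mean at least $16\ell\omega$. By the Chernoff bound, all of them exceed $8\ell\omega$ with probability at least $1-pe^{-2\ell}\ge1/2$. On this event every factor $\varphi_{j,S}(x)$ equals 1. This proves (i).

For (ii), fix $x$ and $v'\in V$. By (2), $W_0(x)\ne0$ requires that, for some $v$, at least $\omega$ of the $T$ tests for $v$ take different values at $x$ and $v'$. By Lemma 4(c), this has probability at most
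$$p\binom T\omega\Big(\frac{4\|x-v'\|}{UD}\Big)^\omega\le p\Big(\frac{1024\,e\,\ell\,\|x-v'\|}{D}\Big)^\omega .$$
Since $W_0\le(p+1)^{2I}$ and $1024e<3000$, (ii) follows. ∎

We can now assemble the polynomial. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and the largest scale of a nonempty field, and put $A=\Delta_{\max}/\Delta_{\min}$.

**Theorem 1.** *For $p\ge2$ and $\gamma\in(0,1]$ there is an integer $k=O((\gamma^{-1}\log p)^{10})$ with the following property. For every network with $p$ prototypes and a diagonal metric, in any dimension, there is a polynomial $Q$ of degree at most $k$ in the digits such that*
$$y\,Q(x)\ge1$$
*for all $(x,y)\in\mathbb R^n\times\{-1,1\}$ with relative margin $\gamma$. It can be chosen of type $(k,(2A)^k)$.*

*Proof.* Put $R=6000\ell/\gamma$, so that $k_1=O(R^5\log R)$ in Lemma 3. Define, in this order,
$$M=M_0^2\,2^{k_1},\qquad\alpha=\lceil\log(2pM)\rceil,\qquad\omega=\alpha\,(2+\lceil\log R\rceil).$$
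Since $\log M_0=O(\ell^3)$, we have $\omega=O(R^5\log^2R)$.

For every $r$ with $\Omega_r\ne\emptyset$, take $F_r$ from Lemma 3 and two filters from Lemma 5, both with $z=w^r$ and order $\omega$:

- $W_r$, where $V$ consists of all prototypes of the other class, $D=\Delta_r$ and $K=\lceil1/\gamma\rceil$;
- $W_r'$, where $V=\{w^s:\|w^s-w^r\|>R\Delta_r\}$, $D=R\Delta_r$ and $K=1$.

By Lemma 1, every $x\in\Omega_r$ satisfies the condition in (i) for both filters. For the second filter, note that $\|x-w^r\|\le\Delta_r/\gamma\le D/2$. Put $Q_r=W_rW_r'F_r$. Then $|Q_r|\le M$ everywhere.

Let $x\in\Omega_s$. We have $c_sQ_s(x)\ge1$. If $s\in\mathcal N_r$, then $c_sQ_r(x)\ge0$, because the filters are nonnegative. For $s\notin\mathcal N_r$ we claim that
$$|Q_r(x)|\le M\,(\xi/2)^\alpha,\qquad\text{where }\xi=\Delta_s/\Delta_r. \tag{3}$$
There are three cases.

1. *$\xi>2$.* Then (3) follows from $|Q_r|\le M$.

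2. *$\xi<1/(2R)$.* The point $x$ is within distance $\Delta_s/\gamma$ of $w^s$, and so within $2\Delta_s/\gamma$ of a prototype of each class. By (ii), $W_r(x)\le M_0(R\xi)^\omega$. Since $R\xi<1/2$,
$$(R\xi)^\omega\le\xi^\alpha R^\alpha2^{-(\omega-\alpha)}\le(\xi/2)^\alpha .$$

3. *$\xi\le2$ and $\|w^s-w^r\|>R\Delta_r$.* Applying (ii) with $v=w^s$ gives $W_r'(x)\le M_0(\xi/2)^\omega\le M_0(\xi/2)^\alpha$.

This proves (3). Now put
$$Q=2\sum_{r:\,\Omega_r\neq\emptyset}(\Delta_r/\Delta_{\min})^\alpha\,Q_r .$$
By (3) and the choice of $\alpha$, for $x\in\Omega_s$,
$$c_sQ(x)\ge2(\Delta_s/\Delta_{\min})^\alpha\,(1-pM2^{-\alpha})\ge1 .$$
The filters have degree $O(\ell^4\gamma^{-3}\omega)=O(R^4\omega)$. Hence $Q$ has type $(k,2pMA^\alpha)$ for some $k\ge\alpha$ with $k=O(R^9\log^2R)=O(R^{10})$. Finally, $2pMA^\alpha\le(2A)^k$. ∎

The polynomial depends on the unknown network, but the space in which it lies does not. Learning thereby becomes a linear problem.

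**Theorem 2.** *Let $k$ be as in Theorem 1. Networks with a diagonal metric, at most $p$ prototypes and relative margin $\gamma$ on all data can be learned over $X$ in time*
$$(nb)^{O(k)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta)).$$
*This remains true if each label is flipped independently with a fixed probability below $1/2$. If there is no noise and a bound on $A$ is known, an online learner with time $(nb)^{O(k)}$ per example makes at most $(4A)^{O(k)}\log(nb)$ mistakes.*

*Proof.* On $X$, only $nb$ digits are not constant. Encode them by $\pm1$ and map $x$ to the vector of all $N\le(nb+1)^k$ multilinear monomials of degree at most $k$. By Theorem 1, the labels are given by a halfspace on $\{-1,1\}^N$.

A halfspace consistent with $O((N\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples has error at most $\epsilon$ with probability $1-\delta$ [7], and linear programming finds one. Halfspaces on $\{-1,1\}^N$ are also learnable in polynomial time from statistical queries, and hence under random label noise [5].

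A function of $k$ digits bounded by $M$ has coefficients of total absolute value at most $2^kM$. The coefficients of $Q$ therefore have total absolute value at most $C=(4A)^k$. On examples with $yQ(x)\ge1$, Winnow makes $O(C^2\log N)$ mistakes [22]. ∎

Note that the running time does not involve $A$. The scales of the fields may be arbitrarily far apart.

## 4. Other metrics and lower bounds

For the Euclidean metric, one fixed kernel suffices. Representing a smoothed classifier in a kernel space is a known approach for a single halfspace [28]. Here we use the fact that a Gaussian kernel preserves the order of distances.

Let $\Sigma$ be the set of powers of two between $1/2$ and $2^{b+2}\sqrt n/\gamma^2$. Put $L=2^{14}\gamma^{-6}\ln(4p)$ and
$$\kappa_\sigma(x,x')=e^{-\|x-x'\|^2/\sigma^2},\qquad\mathcal K=\sum_{\sigma\in\Sigma}e^{L\kappa_\sigma}.$$

**Theorem 3.** *On any sequence of examples in $X$ which have relative margin $\gamma$ for a Euclidean network with at most $p$ prototypes, the perceptron with kernel $\mathcal K$ makes at most $p^{O(\gamma^{-6})}(b+\log n)$ mistakes. For constant $\gamma$, such networks are thus learnable in polynomial time.*

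*Proof.* Fix $\sigma$. Write $\kappa_\sigma(x,x')=\Phi(x)\cdot\Phi(x')$ with unit vectors $\Phi(x)$, for $x$ in the finite set consisting of $X$ and the prototypes. Let $g$ be a standard Gaussian vector in their span. For a measurable set $H$, put
$$f_H(x)=\Pr\big(\Phi(x)+g/\sqrt L\in H\big)=\mathbb E\big[1_H(g/\sqrt L)\,\Psi_x(g)\big],\qquad\Psi_x(g)=e^{\sqrt L\,g\cdot\Phi(x)-L/2}.$$
Since $\mathbb E[\Psi_x\Psi_{x'}]=e^{L\kappa_\sigma(x,x')}$, the function $f_H$ has norm at most 1 in the Hilbert space of $\mathcal K$ whenever $\sigma\in\Sigma$. This includes the constant function 1. We may therefore assume that the fields of both classes meet $X$.

Suppose $\Omega_r$ meets $X$, and take $x\in\Omega_r\cap X$ and $x'\in\Omega_s\cap X$ with $c_s\ne c_r$. By Lemma 1, the affine function $d_s-d_r$ changes by at least $\gamma\|w^r-w^s\|^2$ between $x$ and $x'$. Its gradient has length $2\|w^r-w^s\|$. Hence $\gamma\Delta_r/2\le\|x-x'\|\le2^b\sqrt n$.

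If $\Delta_r/\gamma\ge1/2$, we can thus choose $\sigma\in\Sigma$ with $\Delta_r/\gamma\le\sigma<2\Delta_r/\gamma$. Let $H_r$ be the set of all $u$ with
$$u\cdot\Phi(w^r)\ge1/4,\qquad u\cdot(\Phi(w^r)-\Phi(w^s))\ge0\quad\text{for all $s$ with }c_s\ne c_r .$$
For $x\in\Omega_r\cap X$, Lemma 1 gives $\kappa_\sigma(x,w^r)\ge1/e$ and $d_s(x)-d_r(x)\ge\gamma^3\sigma^2/8$. So $\Phi(x)$ satisfies every constraint with slack at least $\gamma^3/64$.

For $x\in\Omega_s\cap X$ with $c_s\ne c_r$, either $\kappa_\sigma(x,w^r)\le1/8$, or
$$\kappa_\sigma(x,w^s)-\kappa_\sigma(x,w^r)\ge(e^{\gamma^3/8}-1)/8 .$$
So $\Phi(x)$ violates some constraint by at least $\gamma^3/64$.

If $\Delta_r/\gamma<1/2$, then $\Omega_r\cap X$ is a single point $x^r$. The same two properties then hold for $\sigma=1$ and $H_r=\{u:u\cdot\Phi(x^r)\ge3/4\}$.

There are at most $p$ constraints, and their normal vectors have length at most $\sqrt2$. The Gaussian perturbation overcomes a given slack or violation with probability at most $\exp(-L\gamma^6/2^{14})=1/(4p)$. Hence $f_{H_r}\ge3/4$ on $\Omega_r\cap X$, and $f_{H_r}\le1/(4p)$ at the points of $X$ in fields of the other class.

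The function $f=\sum_rc_rf_{H_r}$ therefore has norm at most $p$ and satisfies $yf(x)\ge1/2$ on all examples. By the perceptron theorem [25], the number of mistakes is at most $4p^2\max_x\mathcal K(x,x)=4p^2|\Sigma|e^L$. ∎

For full matrices, clearing denominators as in [4, 19] gives the following bound.

**Theorem 4.** *For a network with any positive semidefinite matrix, the labels of all points with relative margin $\gamma$ agree with the sign of a polynomial in $x$ of degree $O(\gamma^{-1}p\log p)$. Such networks can be learned over $X$ in time $(nb)^{O(\gamma^{-1}p\log p)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

*Proof.* Merge prototypes of the same class that have distance zero. Put $t=\lceil(\ell+1)/\gamma\rceil$ and $Q=\sum_rc_r\prod_{s\ne r}d_s^t$. On $\Omega_r$, the product with index $r$ is positive. By Lemma 1, each product belonging to the other class is smaller by a factor of at least $(1+\gamma)^{2t}\ge2p$. Since each $x_i$ is linear in its digits on $X$, we can proceed as in Theorem 2. ∎

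We turn to lower bounds. A *statistical query* algorithm [18] submits functions $\phi(x,y)$ with values in $[-1,1]$ and receives their expectations up to an error $\tau\le1/2$. If it makes $q$ queries, we call $(q+1)/\tau^2$ its *cost*. As noted in its proof, the time bound of Theorem 2 is also attained in this model. Parts (a) and (b) below embed the parity bound of [6].

**Theorem 5.** *Consider a statistical query algorithm on $\{0,1\}^n$ which achieves error at most $1/4$, with probability at least $1/2$, for all networks with at most $p$ prototypes and relative margin $\gamma$ on all data. Its cost is at least:*

*(a) $\frac12\binom n{\lfloor\log p\rfloor}$ for diagonal metrics, even if $\gamma=1$;*

*(b) $\frac12\binom n{p-1}$ for matrices of rank one, even if $\gamma=1$;*

*(c) $n^{\Omega(\log p/(\sqrt\gamma\,\log(1/\gamma)))}$ for diagonal metrics, if $\gamma\le1/6$, $p\ge\gamma^{-h_0}$ for an absolute constant $h_0$, and $n$ is sufficiently large in terms of $p$ and $\gamma$.*

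*Proof.* In each case we construct a random distribution $P$ whose density, with respect to the uniform distribution $P_0$ on $\{0,1\}^n\times\{-1,1\}$, is 1 plus a sum of at most $J$ random characters. Each of these characters equals any fixed character with probability at most $1/N$. By the Cauchy–Schwarz inequality and Parseval's identity, every query satisfies
$$\mathbb E\,(\mathbb E_P\phi-\mathbb E_{P_0}\phi)^2\le J^2/N .$$
Fix the random choices of the algorithm and answer its queries according to $P_0$. Regard its output $f$ as one more query $yf(x)$, which has mean 0 under $P_0$. The algorithm can succeed on $P$ only if one of these $q+1$ queries deviates by at least $\tau$. By Markov's inequality, this has probability at most $(q+1)J^2/(N\tau^2)$. So the cost is at least $N/(2J^2)$.

(a) Let $S$ be a random set of $\lfloor\log p\rfloor$ coordinates, let $x$ be uniform, and let $y=(-1)^{\sum_{i\in S}x_i}$. Put equal relevances on $S$ and zero elsewhere, and use one prototype for each binary pattern on $S$. Then $d^+=0<d^-$ and $J=1$.

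(b) Use the same distribution with $|S|=p-1$. Let $\Lambda=1_S1_S^t$, and for $j=0,\dots,p-1$ use a prototype with $\sum_{i\in S}w_i=j$ and label $(-1)^j$. Again $d^+=0<d^-$ and $J=1$.

(c) Put $m=\lfloor(6\gamma)^{-1/2}\rfloor$ and $h=\lfloor\log p/\log(m+1)\rfloor$, so that $h\ge h_0$. By the Gilbert–Varshamov argument for a random linear code of rate about $1/2$, if $h_0$ is large enough there is a linear code $\mathcal C\subseteq\mathbb F_2^{h+1}$ such that both $\mathcal C$ and $\mathcal C^\perp$ have minimum distance at least $h/10+1$.

Take $h$ disjoint blocks of $\lfloor n/h\rfloor$ coordinates, and choose a random $m$-subset $S_l$ of each. Put $s_l(x)=\sum_{i\in S_l}x_i$. Let $P$ be uniform on the pairs $(x,y)$ for which
$$(s_1(x),\dots,s_h(x),(1-y)/2)\bmod2$$
lies in $\mathcal C$. Its density is a sum of characters indexed by $\mathcal C^\perp$, and each nontrivial one involves at least $h/10$ of the sets $S_l$. We may thus take $J=2^{h+1}$ and $N=\binom{\lfloor n/h\rfloor}m^{h/10}$. For large $n$ this gives cost $n^{\Omega(hm)}$, as claimed.

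It remains to realize $P$ by a network. Put relevance 1 on $\bigcup_lS_l$ and zero elsewhere. For every $(j_1,\dots,j_h)\in\{0,\dots,m\}^h$ whose parities extend to a codeword, use a prototype with value $j_l/m$ on $S_l$ and the label given by that codeword. There are at most $(m+1)^h\le p$ prototypes. The squared distance from $x$ to such a prototype is
$$\sum_l\Big(s_l-\frac{s_l^2}m+\frac{(s_l-j_l)^2}m\Big).$$
On the support of $P$ we get $d^+\le hm/4$ and $d^--d^+\ge h/(10m)$. The relative margin is at least $1/(5m^2+1)\ge\gamma$. ∎

## 5. Discussion

Generalization bounds suggest that the metric of an LVQ network can be adapted at almost no cost. For networks with a constant relative margin, our results show a more graded picture. The Euclidean metric can be handled in polynomial time and an unknown diagonal metric in quasi-polynomial time. An unknown matrix forces exponential cost on statistical query algorithms, already for rank one and $n=2p$. In this computational sense, the preference for diagonal metrics expressed in [15] is justified.

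The instances of Theorem 5(a) satisfy the assumptions of [15] with $B^2\le n$ and $\rho\ge1/\ell$. Polynomially many examples thus suffice for them, and the obstacle is purely computational. The same construction realizes every Boolean function of $\lfloor\log p\rfloor$ unknown coordinates. A polynomial-time learner for GRLVQ networks, of whatever kind, would therefore solve the junta problem [24]. Decision trees are in a similar position [10].

Our results also bear on the comparison between LVQ and support vector machines in [15]. By Theorem 1, one fixed feature space of dimension $(nb)^{O(k)}$ makes all data with relative margin $\gamma$ for a GRLVQ network linearly separable. No such space has polynomial dimension. Indeed, Forster's theorem [11] implies that $N$ pairwise orthogonal sign functions can be halfspaces in a common feature space only if its dimension is at least $\sqrt N$. For $n\ge p^2$, the parities in Theorem 5 then give dimension $n^{\Omega(\log p)}$ for diagonal metrics and $n^{\Omega(p)}$ for full matrices.

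Two features of Theorem 1 cannot be dropped. First, digits are needed: already on the line, $p$ prototypes with alternating labels force degree $p-1$ in $x$ itself. Second, the prototypes must share their relevances. With local relevances, any disjunctive normal form with $p-1$ terms is a network with relative margin $1/2$. To see this, use one prototype per term, with equal relevances on the variables of that term, and one prototype of the other class whose squared distance is the constant $1/(3n)$, measured on an extra coordinate. Some of these formulas require degree $p-1$ [23].

We have not determined the exact exponent. At constant margin, the optimal degree in Theorem 1 lies between $\Omega(\log p)$ and $O(\log^{10}p)$. The lower value is correct if all distances between prototypes are at most a constant multiple of $\min_r\Delta_r$. In that case Lemma 3 alone, with constant $R$, gives degree $O(\log p)$, and the construction of Theorem 5(c) with $m=1$ matches it. Part (c) also shows that a power of $1/\gamma$ in the exponent is unavoidable for statistical query algorithms.

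Finally, the learner of Theorem 2 returns a polynomial, not prototypes and relevances, and it requires the margin on all data. Whether a small network can be returned in quasi-polynomial time, and what gradient descent on the GRLVQ cost achieves under the same assumption, remain open.
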